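# When Does Individual Learning Rescue Imitation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A population that imitates under aggregate payoff shocks can lock in on an inferior action. We ask whether a vanishing amount of individual learning removes this inefficiency. We add a small weight on the Stochastic Best Response to the Replicator Dynamics, and let the state of nature follow a finite Markov chain with positive transition probabilities. The best action is selected in every decision problem if and only if the states are independent over time. Any correlation, however weak, makes the population select an inferior action in an open set of problems with at most three actions. Two actions suffice except in symmetric two-state chains, where a third is needed as a decoy. If the states are not all equally likely, no smooth rule of pairwise imitation avoids the failure, even one designed for the given chain.

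JEL Classification Numbers: C73, D83.

Keywords: Imitation, Replicator Dynamics, Stochastic Best Response, Markov Chains, Stochastic Stability.

## 1 Introduction

Most of what is known about imitation under aggregate shocks concerns shocks that are independent over time. This is the setting of Ellison and Fudenberg (1995) and, in continuous time, of Mertikopoulos and Viossat (2016). Both papers show that a population can end up playing an inferior action.

Rivas (2007) lets the state of nature follow a Markov chain and compares two rules. Under the Stochastic Best Response, players move towards the action that did better today. No action is ever lost, but play resembles probability matching. Under the Replicator Dynamics the population settles on one action, possibly the wrong one. The conditions for settling on a given action involve only the limiting distribution of the chain, so they are the same as under independence.

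Each rule has what the other lacks, which suggests combining them. Think of farmers who choose a crop every season and all face the same weather. Most revise their choice by comparing their harvest with a neighbor's. Occasionally one of them works out what the other crops would have yielded on her own land. An abandoned crop can then return. Will the farmers grow the best crop almost all the time?

The answer is yes for every set of crops exactly when the weather is serially independent. In that case the best action is selected, whatever the number of actions and however small its advantage. In every correlated environment there is an open set of problems in which the population plays one inferior action almost all the time, from every initial condition. The correlation may be positive or negative and as weak as one likes. For suitable chains the loss is close to the whole range of payoffs.

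We also find how many actions the failure requires. Two are enough unless the chain has two states and is symmetric. In that case the best action wins against any single rival but can lose against two. The worst of the three actions displaces it and is then displaced by the middle one.

One might hope to correct for correlation by changing how imitation responds to payoffs. We show that this is impossible whenever the limiting distribution is not uniform. Among such environments and all smooth rules based on observing one other player, the only efficient combination is proportional imitation with independent states.

Our tools for comparing the stability of actions are familiar. We compare the time needed to reach an action with the time needed to leave it, as in Ellison (2000). These times are governed by the exponent that gives the Pareto tail of a Markov multiplicative process (Kesten (1973), Roitershtein (2007), Beare and Toda (2022)). The contribution is the characterization, which to our knowledge is new. It rests on two arguments. First, if the exponent varies among actions with equal average payoffs, a decoy can exploit the variation. Second, under proportional imitation only independent chains have a constant exponent.

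Sections 2 and 3 describe the environment and the rules. Section 4 states the results, Section 5 relates them to earlier work, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Model

The state of nature $s_t$ follows a Markov chain on $\{1,\dots,m\}$, $m\ge2$, with transition matrix $P=(\theta_{sr})$. Throughout, $\theta_{sr}>0$ for all $s,r$. The limiting distribution is $\mu$. The environment $P$ is *independent* if $\theta_{sr}=\mu_r$ for all $s,r$, and *correlated* otherwise.

A *decision problem* consists of $n\ge2$ actions with payoff vectors $\pi_1,\dots,\pi_n\in(0,1)^m$. Action $i$ pays $\pi_i(s)$ in state $s$. An action is *best* if it maximizes the average payoff $\mu\cdot\pi_i$, and *inferior* otherwise.

There is a unit mass of players. The share playing action $i$ is $z_i$, and $z_A=\sum_{i\in A}z_i$ for a set of actions $A$. In period $t+1$ the shares $z(t)$ are played, nature draws $s_{t+1}$, and players revise their actions to produce $z(t+1)$.

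Powers, maxima and the function $F$ below are applied to vectors coordinate by coordinate. We write $e_s$ for the $s$th unit vector and $\mathbf 1$ for the vector of ones.

## 3 The Learning Rules

### 3.1 Imitation

An imitating player observes the action and payoff of one randomly drawn player. Let $F(a,b)$ be the probability that a player who earned $b$ copies one who earned $a$, minus the probability of the opposite switch. An *imitation rule* is a continuously differentiable function $F:[0,1]^2\to[-1,1]$ with $F(a,b)=-F(b,a)$ and $\partial_1F>0$.

Put $x_{ij}=F(\pi_i,\pi_j)\in(-1,1)^m$. Imitation in state $s$ takes the shares $z$ to

$$R_s(z)_i=z_i\Big(1+\sum_j z_j\,x_{ij}(s)\Big).$$

The rule is *proportional* if $F(a,b)=B(a-b)$ for some $B\in(0,1]$. The case $B=1$ is the Replicator Dynamics of Rivas (2007).

### 3.2 Stochastic Best Response

A player who learns individually observes foregone payoffs. In state $s$ she moves from action $j$ to action $i$ with probability $q_{ji}(s)$, where $q(s)$ is a stochastic matrix. This gives

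$$L_s(z)_i=\sum_j z_j\,q_{ji}(s).$$

**Assumption 1.** *If $\pi_i(s)>\pi_j(s)$ then $q_{ji}(s)>0$.*

With two actions and no other switches, this is the Stochastic Best Response. The assumption also covers blind experimentation.

### 3.3 Combining the Rules

Each period a player learns individually with probability $\varepsilon\in(0,1/2]$ and imitates otherwise:

$$z(t+1)=(1-\varepsilon)R_{s_{t+1}}(z(t))+\varepsilon L_{s_{t+1}}(z(t)).\tag{1}$$

The pair $(s_t,z(t))$ is a Feller chain on a compact set. Hence it has stationary distributions, and from any initial condition every limit point of its time-averaged distributions is stationary.

**Definition 1.** *A set of actions $A$ is* selected *if $\int z_A\,d\nu_\varepsilon\to1$ as $\varepsilon\to0$, for every choice of stationary distributions $\nu_\varepsilon$ of (1).*

If a single action is selected, the long-run payoff of the population tends to the average payoff of that action.

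**Definition 2.** *Fix $P$. The rule $F$ is* efficient *if the set of best actions is selected in every decision problem and for every $q$ satisfying Assumption 1. It is* efficient for $n$ actions *if this holds in all problems with at most $n$ actions. It* misselects with $n$ actions *if there is a nonempty open set of $n$-action problems in which, for every such $q$, a single inferior action is selected.*

## 4 Results

### 4.1 Independent Environments

We begin with an informal account of what determines selection. Suppose almost everybody plays $i$. Individual learning keeps reintroducing action $j$ at a level of order $\varepsilon$, and imitation multiplies its share by about $1+x_{ji}(s)$ each period. To become common, $j$ needs a run of states whose factors multiply to about $1/\varepsilon$.

For $x\in(-1,\infty)^m$ and $k\ge0$ define

$$\ell(x)=\sum_s\mu_s\log(1+x(s)),\qquad \Lambda(k,x)=\log\rho\big(P\operatorname{diag}((1+x)^k)\big),$$

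where $\rho$ is the spectral radius. If $x$ has a positive entry, there is a unique $\kappa(x)\ge0$ such that $\Lambda(\cdot,x)$ is negative on $(0,\kappa(x))$ and positive on $(\kappa(x),\infty)$. Moreover, $\kappa(x)>0$ if and only if $\ell(x)<0$ (Fact 2 in the Appendix).

The inequality $\ell(x_{ji})<0$ is Rivas's condition for $i$ to resist $j$. The exponent $\kappa(x_{ji})$ measures how long it resists: the required run takes roughly $\varepsilon^{-\kappa(x_{ji})}$ periods to appear. Unlike $\ell$, it depends on the transition probabilities.

In an independent environment, $\Lambda(1,x)=\log(1+\mu\cdot x)$. Under a proportional rule a better action therefore invades with an exponent below 1, and a worse action with an exponent above 1. This suggests our first result.

**Proposition 1.** *A proportional rule is efficient in every independent environment. More precisely, if $A$ is the set of best actions, there are $C,\gamma>0$ independent of $\varepsilon$ such that every stationary distribution satisfies $\int(1-z_A)\,d\nu_\varepsilon\le C\varepsilon^\gamma$.*

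### 4.2 Correlated Environments

Our main result is the converse.

**Proposition 2.** *Suppose that $F$ is proportional or that $\mu$ is not uniform. The following are equivalent.*

1. *$F$ is efficient.*
2. *$F$ is efficient for three actions.*
3. *$F$ is proportional and $P$ is independent.*

*If these conditions fail, $F$ misselects with two or with three actions.*

The proof uses two sufficient conditions for selection.

**Lemma 1.** *Action 2 is selected, for every $q$, in each of the following cases.*

*(a) There are two actions, and $\Lambda(k,x_{21})>0>\Lambda(k,x_{12})$ for some $k>0$.*

*(b) There are three actions, and:*

- *(b1) for some $k>0$ we have $\Lambda(k,x_{31})>0$, $\Lambda(k,x_{12})<0$ and $\Lambda(k,x_{32})<0$;*
- *(b2) in some state, action 1 pays strictly less than both other actions;*
- *(b3) $\ell(\max\{x_{12},x_{13}\})<0$ and $\ell(x_{23})>0$.*

Here is the idea behind Proposition 2. Call two distinct payoff vectors with the same average a *tie*. An efficient rule must give the two actions in a tie the same exponent against each other. Otherwise one of them would be selected, and would still be selected after a small cut in its payoffs.

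Now let actions 1 and 2 be tied. Suppose a small mean-preserving change in action 2 produces an action 3 that invades action 1 more easily. Lower the payoffs of action 3 slightly. Because actions 2 and 3 are close, the noise in their comparison is of second order, and action 2 quickly displaces action 3. The population can thus pass from 1 to 2 by way of 3, while the way back is as hard as before. This is case (b) of the lemma.

Efficiency therefore requires the exponent to stay constant as a tie is varied. An expansion around zero shows that the constant must be 1, and this determines both $F$ and $P$.

### 4.3 Two Actions

The decoy is needed in exactly one family of environments.

**Proposition 3.** *A proportional rule is efficient for two actions if and only if $P$ is independent, or $m=2$ and $\theta_{12}=\theta_{21}$. In any other environment, almost every tie has a neighborhood throughout which the same action is selected. In particular, the rule misselects with two actions.*

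For an example under the Replicator Dynamics, take

$$P=\begin{pmatrix}0.4&0.6\\0.06&0.94\end{pmatrix},\qquad \pi_1=(0.02,\,0.6),\qquad \pi_2=(0.98,\,0.5).$$

The average payoffs are $6.02/11$ and $5.98/11$. The determinant of $I-P\operatorname{diag}(\sqrt{1+x})$ equals $0.44-0.464\sqrt{0.9}<0$ at $x_{21}$. At $x_{12}$ it equals $0.92-0.872\sqrt{1.1}>0$, and the trace of $P\operatorname{diag}(\sqrt{1+x})$ is below 2. Hence $\Lambda(\frac12,x_{21})>0>\Lambda(\frac12,x_{12})$, and the inferior action 2 is selected.

In a correlated symmetric two-state chain, the better of two actions is always selected. The proof of Proposition 2 then produces three actions with $\mu\cdot\pi_1>\mu\cdot\pi_2>\mu\cdot\pi_3$. Action 1 is selected from $\{1,2\}$ and from $\{1,3\}$, yet action 2 is selected from $\{1,2,3\}$.

Our last result shows how much can be lost.

**Proposition 4.** *Consider the Replicator Dynamics with two actions. Fix $\mu$ and payoffs such that $x=\pi_2-\pi_1$ satisfies $\mu\cdot x>0$.*

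1. *If $\ell(x)\ge0$, action 2 is selected in every environment with limiting distribution $\mu$.*
2. *If $\ell(x)<0$, action 1 is selected in some environment with $m+1$ states and the same limiting distribution of payoff pairs.*

For instance, let $\mu=(1-\eta,\eta)$ and $x=(1-\eta,\,-1+e^{-1/\eta})$. Then $\ell(x)\le\log2-1<0$ and $\mu\cdot x\ge1-3\eta$. The loss per period can therefore be arbitrarily close to 1, although it vanishes when the same payoffs are drawn independently.

## 5 Discussion

### 5.1 Relation to Rivas (2007)

Rivas analyzes the Replicator Dynamics by replacing the chain with independent draws from $\mu$. That replacement identifies which corners attract. Proposition 2 shows that, once rare individual learning is present, it gives the wrong long-run prediction for some problem in every correlated environment. Rivas also restricts attention to two actions on the grounds that more would add nothing. For the combined rule, a third action changes the set of environments in which learning is efficient, and further actions do not.

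Rivas (2013) shows that no quasi-linear reinforcement rule is optimal in all environments when foregone payoffs are observed. Our impossibility result concerns imitation, and it holds for each chain separately.

### 5.2 Relation to Work on Aggregate Shocks

Fudenberg and Harris (1992) use aggregate shocks and small mutation flows to select among equilibria of $2\times2$ games. Mertikopoulos and Viossat (2016) show that noise can make inferior actions stable under imitation, and observe that shares are martingales when average payoffs are equal. The corresponding submartingale property underlies Proposition 1. Kroumi (2026) classifies local stability under random payoffs, including cases where the invasion rate vanishes. In all three papers the shocks are independent over time. Ben-Porath, Dekel and Rustichini (1993) allow Markov shocks, but ask which mutation rate maximizes population growth.

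With two actions and $\varepsilon=0$, our process is a random interval diffeomorphism of the kind studied by Gharaei and Homburg (2017). The case of two attracting endpoints goes back to Kan (1994).

The term decoy comes from the literature on individual choice that follows Huber, Payne and Puto (1982). There a third option changes how the other two are evaluated. Here every comparison between two actions is unaffected by the menu.

### 5.3 Relation to Schlag (1998) and the Case of Equally Likely States

Schlag (1998) derives proportional imitation by requiring expected payoffs to rise from each period to the next. Börgers, Morales and Sarin (2004) impose similar one-step requirements on individual rules. Proposition 2 obtains proportionality from a requirement on the long run alone, in a single environment.

The restriction on $\mu$ cannot simply be dropped. Let the states be tosses of a fair coin and let $F(a,b)=f(a-b)$. Then $f(d_1)+f(d_2)$ has the sign of $d_1+d_2$. Condition (3) in the Appendix holds for the set of best actions, so every such rule is efficient.

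With equally likely states, a nonlinear rule can even offset correlation, at least for two actions. Take

$$P=\frac1{13}\begin{pmatrix}5&6&2\\2&5&6\\6&2&5\end{pmatrix},\qquad F(a,b)=2\tanh\frac{a-b}2 .$$

With $d=\pi_2-\pi_1$ and $x=x_{21}$, direct computation gives

$$\det\big(I-P\operatorname{diag}(1+x)\big)=-\frac{4\sum_sx(s)+\prod_sx(s)}{13}=-\frac{8\sinh\big(\frac12\sum_s d(s)\big)}{13\prod_s\cosh(d(s)/2)}.$$

Thus $\Lambda(1,x)$ can vanish only when $\mu\cdot d=0$. By continuity and comparison with constant vectors $d$, it has the sign of $\mu\cdot d$ on each side of that hyperplane. By Lemma 1(a), this rule is efficient for two actions. By Proposition 3, no proportional rule is.

## 6 Conclusions

Rare individual learning makes the Replicator Dynamics select the best action in all decision problems if and only if the states of nature are independent. When the limiting distribution is not uniform, no other smooth rule of pairwise imitation is efficient in any environment.

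We have not classified the efficient nonproportional rules when all states are equally likely. In particular, we do not know whether the last example of Section 5.3 remains efficient with more actions. Our proofs also use the positivity of the transition probabilities, so they do not cover chains with forbidden transitions.

## Appendix

Primes on states and shares denote next-period values. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $\varepsilon$ or on the initial condition. We first collect three facts.

**Fact 1.** For a positive vector $w$, let $\rho(w)$ be the spectral radius of $P\operatorname{diag}(w)$. By the Perron-Frobenius theorem it is a simple eigenvalue that strictly dominates the others, with positive left and right eigenvectors $l,h$. Normalize them so that $l\cdot h=1$. Then $\rho$ is real analytic, $\rho(w)\ge\theta_{ss}w_s$, and

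$$\partial\rho/\partial w_s=\rho\,l_sh_s/w_s>0.$$

At $w=\mathbf 1$ this derivative equals $\mu_s$. It follows that $\Lambda$ is analytic and, for $k>0$, strictly increasing in each $x(s)$. It also follows that

$$\partial_k\Lambda(k,x)=\sum_sl_sh_s\log(1+x(s)),\qquad \Lambda(k,x)=k\,\mu\cdot x+O(|x|^2),$$

where the expansion is uniform for bounded $k$.

**Fact 2.** The function $\Lambda(\cdot,x)$ is convex (Kingman (1961)), vanishes at 0, and has slope $\ell(x)$ there. If $x$ has a positive entry, it tends to infinity by Fact 1. Being analytic, it then vanishes on no interval. This gives the existence of $\kappa(x)$, and shows that $\kappa(x)>0$ exactly when $\ell(x)<0$. On the open set

$$U=\{x\in(-1,\infty)^m:\ \max_sx(s)>0,\ \ell(x)<0\}$$

we have $\partial_k\Lambda(\kappa(x),x)>0$, so $\kappa$ is analytic on $U$. By Jensen's inequality, $U$ contains every nonzero $x\in(-1,\infty)^m$ with $\mu\cdot x=0$.

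**Fact 3.** Let $\underline q>0$ be a lower bound on the probabilities that Assumption 1 requires to be positive. By (1),

$$(1-\varepsilon)R_{s'}(z)_i\le z_i'\le R_{s'}(z)_i+\varepsilon,\qquad\text{and}\qquad z_i'\ge\varepsilon\underline q\,z_j\ \text{ if }x_{ij}(s')>0.\tag{2}$$

### Proof of Proposition 1

We prove the bound for any $F$, $P$ and nonempty proper subset $A$ of the actions such that, for some $g>0$,

$$\sum_r\theta_{sr}\,x_{ij}(r)\ge g\qquad\text{for all }s,\ i\in A,\ j\notin A.\tag{3}$$

In the setting of the proposition, the set of best actions satisfies (3) unless all actions are best. In that case there is nothing to prove.

Let $u=z_A$ and $M=\max_{i,j,s}|x_{ij}(s)|<1$. By antisymmetry,

$$\sum_{i\in A}R_{s'}(z)_i=u(1+y),\qquad y=\frac1u\sum_{i\in A,\,j\notin A}z_iz_jx_{ij}(s'),$$

where $y=0$ if $u=0$. We have $|y|\le M(1-u)$. If $u>0$, then (3) gives $E[y\mid s,z]\ge g(1-u)$.

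For $k\in[\frac12,1]$, Taylor's theorem gives $(1+y)^k\ge1+ky-(1-k)(1-M)^{-2}y^2$. Fix $k<1$ so close to 1 that $g_1=kg-(1-k)(1-M)^{-2}>0$. Since $y^2\le1-u$,

$$E[(u')^k\mid s,z]\ge(1-\varepsilon)\,u^k\big(1+g_1(1-u)\big).$$

Taking expectations under a stationary distribution, we obtain

$$E[u^k(1-u)]\le2\varepsilon/g_1.\tag{4}$$

It remains to exclude mass near $u=0$. Some $j\notin A$ has $z_j\ge(1-u)/n$. By (3), there is a state in which an action in $A$ pays more than $j$. By (2), with conditional probability at least $\min\theta_{sr}$ we have $u'\ge\varepsilon\underline q(1-u)/n$. In every state, $1-u'\ge\frac12(1-M)(1-u)$. Hence

$$E[(u')^k(1-u')]\ge c\,\varepsilon^kE[(1-u)^{1+k}]\ge c\,\varepsilon^kE[(1-u)^2].$$

By stationarity and (4), $E[(1-u)^2]\le C\varepsilon^{1-k}$. Since $1-u\le(1-u)^2+u^k(1-u)$, the result follows with $\gamma=1-k$. □

### Proof of Lemma 1

The next two lemmas bound the time for which a set of actions stays dominant, first from below and then from above.

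**Lemma 2.** *Let $A$ be a nonempty proper subset of the actions, and put $\bar x_j=\max_{i\in A}x_{ji}$. Suppose that $k>0$ and $\Lambda(k,\bar x_j)<0$ for all $j\notin A$. For every small $\delta>0$ there are $\delta_1\in(0,\delta)$ and $c>0$ with the following property. If $z_A(0)\ge1-\delta_1$, then with probability at least $3/4$ we have $z_A(t)\ge1-\delta$ for all $t\le c\varepsilon^{-k}$.*

*Proof.* Choose $\eta>0$ such that $k\log(1+\eta)+\Lambda(k,\bar x_j+\eta\mathbf 1)\le0$ for all $j\notin A$. Let $h_j$ be a positive right eigenvector of $P\operatorname{diag}((1+\bar x_j+\eta)^k)$, and define

$$V(s,z)=\sum_{j\notin A}h_j(s)z_j^k.$$

Take $\delta\le\eta/2$. While $z_A\ge1-\delta$, (2) gives $z_j'\le z_j(1+\bar x_j(s')+\eta)+\varepsilon$ for $j\notin A$. For $a,b\ge0$ we have $(a+b)^k\le(1+\eta)^ka^k+(1+1/\eta)^kb^k$. Therefore

$$E[V(s',z')\mid s,z]\le V(s,z)+C\varepsilon^k.$$

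Let $\sigma$ be the first time at which $z_A<1-\delta$. At that time $V\ge c\delta^k$. Stopping at $\min\{\sigma,T\}$ gives $\Pr(\sigma\le T)\le C(\delta_1^k+T\varepsilon^k)/\delta^k$, which proves the claim. □

**Lemma 3.** *Suppose that $\Lambda(k,x_{j1})>0$ for some action $j$ and some $k>0$. There are $k_1\in(0,k)$ and $\delta_0,C>0$ such that, for small $\varepsilon$ and from any initial condition, the process reaches $\{z_1\le1-\delta_0\}$ within $C\log(1/\varepsilon)$ periods with probability at least $c\varepsilon^{k_1}$.*

*Proof.* Write $x=x_{j1}$, $\Lambda=\Lambda(k,x)$ and $a=\partial_k\Lambda(k,x)$. By convexity, $a\ge\Lambda/k>0$. Choose $\eta\in(0,a/2)$ so small that

$$k_1=\frac{k(a+\eta)-\Lambda}{a-2\eta}<k.$$

With $l,h$ as in Fact 1 for $w=(1+x)^k$, consider the transition probabilities

$$\tilde\theta_{sr}=e^{-\Lambda}\theta_{sr}(1+x(r))^kh_r/h_s.$$

Their stationary distribution is $(l_sh_s)_s$. Let $Y_T=\sum_{t=1}^T\log(1+x(s_t))$. By Fact 1 and the law of large numbers, $Y_T/T\to a$ under $\tilde\theta$. The probability of a path under $\theta$ equals its probability under $\tilde\theta$ times $e^{T\Lambda-kY_T}h_{s_0}/h_{s_T}$. Restricting to paths with $|Y_T/T-a|\le\eta$, we obtain, for large $T$ and any $s_0$,

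$$\Pr\big(Y_T\ge T(a-\eta)\big)\ge c\,e^{-T(k(a+\eta)-\Lambda)}.\tag{5}$$

Choose $\delta_0\le1/2$ such that $(1-\varepsilon)(1+x(s)-2\delta_0)\ge e^{-\eta}(1+x(s))$ for all $s$ and all small $\varepsilon$. By (2), while $z_1>1-\delta_0$ we have $z_j'\ge e^{-\eta}(1+x(s'))z_j$.

Let $T$ be the least integer with $\frac12\varepsilon\underline q\,e^{T(a-2\eta)}>1$. Since $\Lambda>0$, the vector $x$ has a positive entry. Consider the event that $x(s_1)>0$ and that $\log(1+x)$ sums to at least $T(a-\eta)$ over the following $T$ periods. By (5), its probability is at least $c\varepsilon^{k_1}$. If on this event $z_1$ stayed above $1-\delta_0$, we would have $z_j(1)\ge\frac12\varepsilon\underline q$ and then $z_j(T+1)>1$, which is impossible. □

**Lemma 4.** *Let $0<k_1<k$, and suppose that $\Lambda(k,x_{j2})<0$ for all $j\ne2$. Suppose also that for each $\delta_1>0$ there are $c,C>0$ such that, for small $\varepsilon$ and from any initial condition, the process reaches $\{z_2\ge1-\delta_1\}$ within $C\log(1/\varepsilon)$ periods with probability at least $c\varepsilon^{k_1}$. Then action 2 is selected.*

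*Proof.* Fix a small $\delta$. Take $\delta_1$ and $T=\lfloor c\varepsilon^{-k}\rfloor$ from Lemma 2 with $A=\{2\}$. By repeated trials, the expected time to reach $\{z_2\ge1-\delta_1\}$ from any point is at most $W=C\varepsilon^{-k_1}\log(1/\varepsilon)$.

Divide time into cycles. A cycle begins with a wait, possibly of length zero, until $z_2\ge1-\delta_1$. It continues with a stay, which ends when $z_2<1-\delta$ or after $T$ periods, whichever comes first. Given the history at the start of a cycle, the wait has mean at most $W$ and the stay has mean at least $3T/4$.

Let $N$ be the number of cycles begun before time $t$. Their stays have total length at most $t+T$, so $E[N]\le4(t+T)/(3T)$. Every period with $z_2<1-\delta$ belongs to a wait. The expected number of such periods before $t$ is thus at most $W\,E[N]$. Starting from a stationary distribution, dividing by $t$ and letting $t\to\infty$, we find

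$$\nu_\varepsilon(z_2<1-\delta)\le\frac{4W}{3T}.$$

The right-hand side tends to zero with $\varepsilon$, and $\delta$ is arbitrarily small. □

We now prove Lemma 1. The first hypothesis of Lemma 4 holds in both cases, so it remains to check the second.

In both cases Lemma 3 applies, and there is a state in which action 1 pays strictly less than every other action. In that state, if $z_1\le1-\delta_0$, then $z_1'\le(1-c\delta_0)z_1+\varepsilon$. Given any $\delta_2>0$ and small $\varepsilon$, a fixed number of repetitions of this state brings $z_1$ below $\delta_2$. These repetitions have probability bounded away from zero. Hence $\{z_1\le\delta_2\}$ is reached within $C\log(1/\varepsilon)$ periods with probability at least $c\varepsilon^{k_1}$. This proves (a).

For (b), fix $\delta_1>0$. It is enough to find $\delta_2>0$ such that, from $z_1\le\delta_2$, the set $\{z_2\ge1-\delta_1\}$ is reached within $C\log(1/\varepsilon)$ periods with probability at least $1/2$.

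Write $y=x_{23}$ and $\gamma=\ell(y)>0$. If $z_3\ge\delta_1/2$, then (2) gives

$$\frac{z_2'}{z_3'}\ge\frac{z_2}{z_3}\cdot\frac{(1-\varepsilon)\big(1+z_1x_{21}(s')+z_3y(s')\big)}{1+z_1x_{31}(s')-z_2y(s')+2\varepsilon/\delta_1}.$$

At $z_1=\varepsilon=0$ the last fraction equals $1+y(s')/(1-z_2y(s'))$, which is at least $1+y(s')$. By uniform continuity, for all small $\delta\le\delta_1/2$ and small $\varepsilon$,

$$\frac{z_2'}{z_3'}\ge e^{-\gamma/4}(1+y(s'))\frac{z_2}{z_3}\qquad\text{whenever }z_1\le\delta\text{ and }z_3\ge\delta_1/2.\tag{6}$$

Fix such a $\delta$ and let $T=\lceil4\gamma^{-1}\log(1/\varepsilon)\rceil$. By (b3), $\Lambda(k_0,\max\{x_{12},x_{13}\})<0$ for some small $k_0>0$. Apply Lemma 2 with $A=\{2,3\}$ and exponent $k_0$. It gives $\delta_2>0$ such that, from $z_1\le\delta_2$ and for small $\varepsilon$, we have $z_1\le\delta$ up to time $2T$ with probability at least $3/4$.

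Let $\tau\ge1$ be the first period with $y(s_\tau)>0$. With probability tending to 1 as $\varepsilon\to0$, we have $\tau\le T$ and the sum of $\log(1+y)$ over the $T$ periods after $\tau$ is at least $3\gamma T/4$. For small $\varepsilon$, this event and the preceding one hold together with probability at least $1/2$.

Suppose that both hold and that $z_3\ge\delta_1/2$ up to time $2T$. By (2), $z_2(\tau)/z_3(\tau)\ge\varepsilon\underline q\delta_1/2$. By (6), the ratio is multiplied by at least $e^{\gamma T/2}\ge\varepsilon^{-2}$ over the next $T$ periods. For small $\varepsilon$ this contradicts $z_2/z_3\le2/\delta_1$. So at some time up to $2T$ we have $z_3<\delta_1/2$ and $z_1\le\delta_1/2$, as required. □

### Proof of Proposition 2

Condition 3 implies condition 1 by Proposition 1, and condition 1 implies condition 2. Condition 2 rules out misselection with two or three actions. It therefore suffices to show that the absence of such misselection implies condition 3.

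**Lemma 5.** *Let $\tilde\pi,\pi$ be a tie and $x=F(\tilde\pi,\pi)$. If $\kappa(x)\ne\kappa(-x)$, the same action is selected in all nearby two-action problems, and $F$ misselects with two actions. If $F$ does not misselect with two actions, then $\kappa(x)=\kappa(-x)>0$ for every tie, and $\partial_1F(a,a)$ equals a constant $B>0$.*

*Proof.* The vector $x$ has entries of both signs, so both exponents are defined. If they differ, take $k$ strictly between them. The inequalities of Lemma 1(a) then hold in favor of one action, and they persist in a neighborhood of the tie. That neighborhood contains an open set in which the selected action is inferior.

Now suppose the exponents agree for every tie. Since $\ell(x)+\ell(-x)=\sum_s\mu_s\log(1-x(s)^2)<0$, one exponent is positive, and hence both are. Thus $\ell(x)<0$ and $\ell(-x)<0$.

Let $\varphi(a)=\partial_1F(a,a)$, and take $\tilde\pi=\pi+tv$ with $v\ne0$ and $\mu\cdot v=0$. As $t\downarrow0$,

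$$\ell(\pm x)=\pm t\sum_s\mu_s\varphi(\pi(s))v(s)+o(t).$$

Both quantities are negative, so the sum vanishes for every such $v$. Hence $\varphi(\pi(s))$ does not depend on $s$. As $\pi$ is arbitrary, $\varphi$ is constant. □

For fixed $\pi$, define $K(\tilde\pi)=\kappa(F(\tilde\pi,\pi))$.

**Lemma 6.** *Suppose that $F$ misselects neither with two nor with three actions. At every $\tilde\pi$ tied with $\pi$, we have $\nabla K(\tilde\pi)\cdot v=0$ for all $v$ with $\mu\cdot v=0$.*

*Proof.* By Lemma 5 and Fact 2, $K$ is continuously differentiable near $\tilde\pi$. If the claim fails, then $\nabla K(\tilde\pi)\cdot v<0$ for some $v$ with $\mu\cdot v=0$. Subtracting a small multiple of $\mathbf 1$ from $v$ gives a vector $d$ with

$$\nabla K(\tilde\pi)\cdot d<0,\qquad\mu\cdot d<0.$$

Consider the problem $\pi_1=\pi$, $\pi_2=\tilde\pi$, $\pi_3=\tilde\pi+\eta d$ for small $\eta>0$. By the choice of $d$ and Lemma 5,

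$$\kappa(x_{31})<\kappa(x_{21})=\kappa(x_{12}).$$

Let $k$ be the midpoint of $\kappa(x_{31})$ and $\kappa(x_{12})$. Then $\Lambda(k,x_{31})>0>\Lambda(k,x_{12})$, and $k$ tends to $\kappa(x_{12})>0$ as $\eta\to0$. Since $x_{32}=\eta Bd+o(\eta)$, Fact 1 gives

$$\Lambda(k,x_{32})=k\eta B\,\mu\cdot d+o(\eta)<0,\qquad \ell(x_{23})=-\eta B\,\mu\cdot d+o(\eta)>0.$$

At $\eta=0$, condition (b2) holds and $\ell(\max\{x_{12},x_{13}\})=\ell(x_{12})<0$. Both persist for small $\eta$.

Fix such an $\eta$. All conditions of Lemma 1(b) hold. They are strict inequalities, so action 2 is selected throughout a neighborhood of this problem. The neighborhood contains an open set of problems with $\mu\cdot\pi_1>\mu\cdot\pi_2>\mu\cdot\pi_3$. Thus $F$ misselects with three actions, a contradiction. □

The next two lemmas concern the polynomial

$$Q(w)=\det\big(I-P\operatorname{diag}(w)\big).$$

It has degree at most one in each variable, and $Q(0)=1$. For positive $w$, it equals $1-\rho(w)$ times the product of $1-\lambda$ over the remaining eigenvalues $\lambda$. That product is positive when $\rho(w)=1$. By Fact 1,

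$$\rho(w)=1\quad\Longrightarrow\quad Q(w)=0\ \text{ and }\ \partial Q/\partial w_s<0\ \text{ for all }s.\tag{7}$$

Moreover, $\nabla Q(\mathbf 1)=-c_0\mu$ for some $c_0>0$. Hence for $s\ne r$ there is a number $\beta_{sr}$ such that

$$Q(\mathbf 1+ae_s+be_r)=-c_0(\mu_sa+\mu_rb+\beta_{sr}ab).\tag{8}$$

**Lemma 7.** *Fix $s\ne r$ and $k>0$. Suppose that $\kappa(x)=\kappa(-x)=k$ along a sequence of vectors $x=Xe_s-Ye_r$ with $X,Y>0$ and $(X,Y)\to0$. Then $k=1$ and $\beta_{sr}=0$.*

*Proof.* Let $H(X)=1/((1+X)^k-1)$. Apply (7) and (8) to $(1+x)^k$ and to $(1-x)^k$, and divide by $ab$ in each case. This gives

$$\mu_rH(X)+\mu_sH(-Y)=-\beta_{sr}=\mu_rH(-X)+\mu_sH(Y).\tag{9}$$

We use the expansions

$$\frac1{e^u-1}=\frac1u-\frac12+\frac u{12}+O(u^3),\qquad\frac1{\log(1+X)}=\frac1X+\frac12-\frac X{12}+\frac{X^2}{24}+O(X^3).$$

With $u=k\log(1+X)$, they yield

$$H(X)+H(-X)=\frac1k-1+\frac{1-k^2}{12k}X^2+O(X^3).$$

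Adding the two equations in (9), we obtain

$$(\mu_s+\mu_r)\Big(\frac1k-1\Big)+2\beta_{sr}+\frac{1-k^2}{12k}\big(\mu_rX^2+\mu_sY^2\big)=O(X^3+Y^3).$$

Passing to the limit shows that the constant term is zero. Dividing by $\mu_rX^2+\mu_sY^2$ and passing to the limit again gives $k=1$. The constant term then gives $\beta_{sr}=0$. □

**Lemma 8.** *If $\kappa(x)=1$ for all small nonzero $x$ with $\mu\cdot x=0$, then $P$ is independent.*

*Proof.* By (7), $Q$ vanishes on a relatively open subset of the hyperplane $\mu\cdot w=1$. It is therefore divisible by $1-\mu\cdot w$. This factor has degree one in every variable, so the quotient is constant. Since $Q(0)=1$, we have $Q(w)=1-\mu\cdot w$.

The coefficient of $w_s$ gives $\theta_{ss}=\mu_s$. The coefficient of $w_sw_r$ gives $\theta_{sr}\theta_{rs}=\theta_{ss}\theta_{rr}$. Thus the numbers $a_{sr}=\theta_{sr}/\mu_r$ satisfy $a_{sr}a_{rs}=1$ for all $s,r$. It follows that

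$$1=\sum_{s,r}\mu_s\mu_ra_{sr}=\sum_{s,r}\mu_s\mu_r\,\frac{a_{sr}+1/a_{sr}}2.$$

Each fraction is at least 1 and the weights $\mu_s\mu_r$ sum to 1. Hence every $a_{sr}$ equals 1. □

We can now finish the proof. Suppose that $F$ misselects neither with two nor with three actions. Fix $\pi$ and states $s\ne r$, and consider the segment

$$\tilde\pi=\pi+t(\mu_re_s-\mu_se_r),\qquad t>0,\quad\tilde\pi\in(0,1)^m.\tag{10}$$

Each of its points is tied with $\pi$, and $F(\tilde\pi,\pi)=Xe_s-Ye_r$, where

$$X=F(\pi(s)+\mu_rt,\ \pi(s)),\qquad Y=F(\pi(r),\ \pi(r)-\mu_st).$$

By Lemma 6, $K$ is constant on the segment. By Lemmas 5 and 7, the constant is 1 and $\beta_{sr}=0$. Then (7) and (8) give

$$\mu_sX=\mu_rY\quad\text{along the whole segment.}\tag{11}$$

If $\mu$ is not uniform, choose $s,r$ with $\lambda=\mu_s/\mu_r<1$. Given $0<a<a+u<1$, apply (11) with $\pi(s)=a$, $\pi(r)=a+\lambda u$ and $t=u/\mu_r$. We obtain

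$$\frac{F(a+u,a)}{u}=\frac{F(a+\lambda u,a)}{\lambda u}.$$

By iteration, both sides equal $\partial_1F(a,a)=B$. So $F$ is proportional under either hypothesis of the proposition.

The set of vectors tied with $\pi$ is connected if $m\ge3$, and consists of two segments of the form (10) if $m=2$. In both cases each component contains such a segment. By Lemma 6, $K=1$ on the whole set. Since $K(\tilde\pi)=\kappa(B(\tilde\pi-\pi))$, Lemma 8 shows that $P$ is independent. □

### Proof of Proposition 3

Independent environments are covered by Proposition 1. Suppose that $m=2$ and $\theta_{12}=\theta_{21}$, and let action 2 be strictly better. Then $x=x_{21}$ satisfies $x(1)+x(2)>0$. Exchanging the two states leaves $P$ unchanged and turns $-x$ into $(-x(2),-x(1))$, which is strictly smaller than $x$ in both coordinates. Hence $\Lambda(k,-x)<\Lambda(k,x)$ for all $k>0$.

If $\kappa(x)>0$, this gives $\Lambda(\kappa(x),-x)<0$. If $\kappa(x)=0$, we use instead $\ell(-x)\le-\mu\cdot x<0$. In both cases Lemma 1(a) applies with $k$ slightly above $\kappa(x)$, so action 2 is selected.

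In every remaining environment, $P$ is correlated and some state has limiting probability below $1/2$. Label the states so that $\mu_1<1/2$, and let

$$D=\{x\in(-1,1)^m:\ \mu\cdot x=0,\ x\ne0\}.$$

This set is connected if $m\ge3$ and consists of two opposite segments if $m=2$. The function $\kappa(x)-\kappa(-x)$ is odd and analytic on $D$. It therefore vanishes either identically or only on a null subset of $D$. In the second case Lemma 5 proves the proposition, because $F(\tilde\pi,\pi)=B(\tilde\pi-\pi)$. We show that the first case is impossible.

Suppose that $\kappa(x)=\kappa(-x)$ on $D$. The idea is to let $x(1)$ approach $-1$, where $(1+x(1))^{\kappa}$ is singular but $\kappa(-x)$ is still analytic. Define

$$\Xi=\Big\{(\xi_2,\dots,\xi_m)\in(0,1)^{m-1}:\ \sum_{r\ge2}\mu_r\xi_r=\mu_1\Big\}.$$

This convex set is nonempty because $\mu_1<1/2$. Fix $\xi\in\Xi$ and put

$$x_u=(1-u)(-1,\xi_2,\dots,\xi_m),\qquad k(u)=\kappa(-x_u).$$

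For some $u_0>0$ and all $u\in(-u_0,1)$, the vector $-x_u$ is nonzero, has mean zero and has entries above $-1$. By Fact 2, $k$ is analytic on $(-u_0,1)$.

For $0<u<1$ we have $x_u\in D$, so $\kappa(x_u)=k(u)$ and $Q((1+x_u)^{k(u)})=0$. The first argument of $Q$ here is $u^{k(u)}$, and the other arguments are analytic at $u=0$. Since $Q$ is affine in its first argument,

$$Q_0(u)+u^{k(u)}Q_1(u)=0,$$

where $Q_0$ and $Q_1$ are analytic at 0. By (7), $Q_1(u)\ne0$ for $0<u<1$. Hence, for small $u>0$, we have $u^{k(u)}=u^Ng(u)$, where $N$ is an integer and $g$ is analytic at 0 with $g(0)>0$. Taking logarithms,

$$(k(u)-N)\log u=\log g(u).$$

If $k-N$ were not identically zero, $\log u$ would be a quotient of two functions analytic at 0. It would then be asymptotic to a multiple of an integer power of $u$, which is false. So $k\equiv N$.

The integer $N=k(0)$ depends continuously on $\xi$, and is therefore constant on $\Xi$. The points $x_u$ with $0<u<1$ and $\xi\in\Xi$ form an open subset of $D$. Since $\kappa$ is analytic and even on $D$, we conclude that $\kappa\equiv N$ on $D$. Lemma 7, applied to $x=t(\mu_2e_1-\mu_1e_2)$ as $t\downarrow0$, gives $N=1$. By Lemma 8, $P$ is independent, a contradiction. □

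### Proof of Proposition 4

If $\ell(x)\ge0$, then $\kappa(x)=0$, while $\ell(-x)\le-\mu\cdot x<0$. Lemma 1(a) applies with any small $k>0$. This proves part 1.

Suppose that $\ell(x)<0$. Then $x(r)<0$ for some state $r$, and we can fix $k>0$ with $\sum_s\mu_s(1+x(s))^k<1$. Choose $\lambda\in(0,1)$ such that $(1-\lambda)(1-x(r))^k>1$. For small $\alpha>0$, let

$$\omega=\frac{\alpha}{\alpha+\lambda}<\mu_r,\qquad p=\frac{\mu-\omega e_r}{1-\omega}.$$

Add a state $r^*$ with the same payoffs as $r$. From an original state, the chain moves to $r^*$ with probability $\alpha$. From $r^*$, it stays with probability $1-\lambda$. In all other cases, the next state is an original state drawn from $p$.

All transition probabilities are positive. The limiting distribution gives weight $\omega$ to $r^*$ and weights $\mu-\omega e_r$ to the original states. The limiting distribution of payoff pairs is therefore unchanged.

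In the new environment, Fact 1 gives $e^{\Lambda(k,-x)}\ge(1-\lambda)(1-x(r))^k>1$. As $\alpha\to0$, the matrix defining $\Lambda(k,x)$ converges to a block triangular matrix with spectral radius

$$\max\Big\{\sum_s\mu_s(1+x(s))^k,\ (1-\lambda)(1+x(r))^k\Big\}<1.$$

Hence $\Lambda(k,-x)>0>\Lambda(k,x)$ for small $\alpha$. By Lemma 1(a) with the two actions exchanged, action 1 is selected. □
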